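# Tight Robustness Guarantees for Credal Bayesian Networks of Arbitrary Structure via the Information Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

A model learnt from data has many parameters, each known up to a small error, and a safety guarantee must hold for all these errors at once. We study the maximum marginal probability ($\mathrm{MAR}_{\max}$) problem for credal Bayesian networks, which asks for the worst-case probability of an event under such uncertainty. Existing efficient methods either restrict the graph or give bounds that can be very loose. We show that the cost of a tight bound is governed by one quantity, the total Kullback–Leibler radius $\kappa$ of the local credal sets. For any graph and any efficiently computable decision function, a randomised algorithm encloses $\mathrm{MAR}_{\max}$ in an interval of length $\delta$ in time $2^{O(\kappa^2/\delta^2)}$ times a fixed polynomial. Under the Gap Exponential Time Hypothesis, this exponent is optimal in both $\kappa$ and $\delta$. In particular, for $m$ interval-valued parameters bounded away from 0 and 1, there is a polynomial-time approximation scheme at width $m^{-1/2}$, and none at width $m^{-a}$ for any $a<1/2$. Given a compiled circuit, we also obtain a deterministic scheme, whose bounds hold with certainty.

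## 1 Introduction

Before a decision function is deployed, we would like to know how often it can fail. Bayesian networks (BNs) let us pose this question within a model of the environment, but their parameters are usually estimates. Credal Bayesian networks (CrBNs) replace each estimated conditional distribution by a set of plausible ones. The worst-case failure probability is then the maximum of a non-concave polynomial of high degree in many variables.

Wijk, Wang and Kwiatkowska [2022] bound this maximum by compiling the network into a circuit and dropping the requirement that different copies of a parameter agree. Their bound is sound and fast to evaluate, and it is often close to the truth on benchmarks. They leave for future work the trade-off between further computation and a tighter bound. There are two obstacles. Many networks and decision functions have no small circuit. Moreover, as Section 3 shows, the relaxation can be nearly vacuous under every variable ordering, even as the width of the credal sets tends to zero.

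In this paper we determine the trade-off between computation and accuracy in terms of the total amount of imprecision in the model, which we call its *information radius* $\kappa$. Our contributions are: (i) an algorithm which computes upper and lower bounds at distance $\delta$, together with near-worst-case parameters, in time $2^{O(\kappa^2/\delta^2)}$ times a polynomial, with no assumption on the graph (Theorem 1); (ii) a deterministic approximation scheme for compiled networks of bounded radius (Theorem 2); (iii) a matching conditional lower bound for the first algorithm (Theorem 3); and (iv) the resulting threshold for the width of confidence intervals that can be handled in polynomial time (Corollary 2).

The longer proofs are given in the Appendix.

### 1.1 Related Work

Exact inference in credal networks is $\mathrm{NP}^{\mathrm{PP}}$-hard in general, and NP-hard on polytrees with ternary variables [Mauá et al., 2014]. The main tractable cases are structural. Binary polytrees can be solved exactly [Fagiuoli and Zaffalon, 1998], and there is a fully polynomial approximation scheme when treewidth and cardinalities are both bounded [Mauá et al., 2012]. For other networks, local optimisation gives lower bounds [Antonucci et al., 2015] and circuit relaxations give upper bounds [Wang et al., 2021; Wijk et al., 2022], with no control of the gap.

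Small perturbations are the subject of sensitivity analysis [Chan and Darwiche, 2004], where simultaneous changes to many parameters have been treated to first order [Bolt and Renooij, 2014]. Closer to our setting, Thams et al. [2022] optimise a second-order expansion of the loss over a ball of mechanism shifts. The truncation error is then determined by the size of the shift, and more computation does not reduce it. To our knowledge, no earlier method reaches arbitrary fixed accuracy in polynomial time for all networks of bounded radius.

Guessing a few samples from an optimal solution is a technique of Lipton et al. [2003]. Related quasi-polynomial algorithms are known for free games [Brandão and Harrow, 2013; Aaronson et al., 2014]. These bounds charge each player for the size of its alphabet, so with one player per binary parameter they do not improve on exhaustive search. Our bound charges each parameter only for its imprecision.

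We also use integration of gradients along a segment [Owen, 1972; Sundararajan et al., 2017], multiplicative weights with entropic projection [Csiszár, 1975; Arora et al., 2012], and the small sample spaces of Koller and Megiddo [1994]. The key new step is Lemma 1: a single sample from the optimal parameters yields, in expectation, a direction of *global* progress whose norm does not depend on the size of the network.

## 2 Background

A BN over discrete variables $\boldsymbol V=\{V_1,\dots,V_n\}$ consists of a directed acyclic graph and a conditional distribution for each variable $V_i$ and instantiation $\boldsymbol u_i$ of its parents. We call each pair $(V_i,\boldsymbol u_i)$ a *row*, and number the rows $1,\dots,m$. Row $j$ has a set of values $\Omega_j$ and a distribution $\theta_j$ on $\Omega_j$. The parameter vector $\theta=(\theta_1,\dots,\theta_m)$ lies in a product of simplices $\Delta\subseteq\mathbb R^d$, where $d=\sum_j|\Omega_j|$. It defines the joint distribution
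$$p_\theta(\boldsymbol v)=\prod_i\theta_{v_i\mid \boldsymbol u_i}.$$

**Definition 1** [Cozman, 2000]. A CrBN is a graph together with a credal set $\mathcal C=\prod_j\mathcal C_j\subseteq\Delta$. For an event $e$, we write $\mathrm{MAR}_{\max}=\max_{\theta\in\mathcal C}p_\theta(e)$.

We assume that $\mathcal C$ is a nonempty rational polytope, given by linear constraints or by the vertices of each $\mathcal C_j$. Our algorithms do not use the product form, so constraints tying different rows together are also allowed.

Given a topological ordering $\sigma$, the *maximal structural enrichment* of a CrBN allows the choice within each local credal set to depend on all variables earlier in $\sigma$. Wijk et al. [2022] prove that their upper bound, CUB, equals $\mathrm{MAR}_{\max}$ of this enrichment.

Logarithms are natural. We treat sampling from an explicitly given rational distribution as a polynomial-time operation.

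## 3 Robust Inference under Many Small Errors

As a running example, consider a monitor with an odd number $r$ of sensor pairs. In normal operation the $2r$ sensors report independent signs $X_i,X_i'\in\{-1,1\}$, and calibration shows that every mean lies in $[-\epsilon,\epsilon]$. The monitor raises an alarm if most pairs agree, that is, if $\sum_iX_iX_i'>0$. A chain of deterministic nodes computes this sum, and we wish to bound the probability of a false alarm.

### 3.1 The Information Radius

For $\theta,q\in\Delta$, let $\mathrm{KL}(\theta\|q)=\sum_j\mathrm{KL}(\theta_j\|q_j)$.

**Definition 2.** A CrBN has *information radius* at most $\kappa$ around nominal parameters $q\in\Delta$ if $\mathrm{KL}(\theta\|q)\le\kappa$ for all $\theta\in\mathcal C$.

We take rational $q$ and $\kappa$ as part of the input. Values with $q_{j,a}=0$ have probability zero throughout $\mathcal C$, so we remove them from $\Omega_j$.

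A valid $\kappa$ is obtained by adding contributions from the rows. A precise row contributes 0. A row open to arbitrary intervention contributes $\log|\Omega_j|$, taking $q_j$ uniform. Since $\mathrm{KL}\le\chi^2$, a row with intervals $q_{j,a}\pm\epsilon_{j,a}$ contributes at most $\sum_a\epsilon_{j,a}^2/q_{j,a}$. In the example we may take $\kappa=2r\epsilon^2$.

Bounded radius does not make the circuit relaxation tight.

**Proposition 1.** *In the sensor example, $\mathrm{MAR}_{\max}\le\frac12+\kappa/\sqrt{8r}$, whereas $\mathrm{CUB}\ge1-e^{-\kappa/4}$ for every topological ordering.*

*Proof.* The products $X_iX_i'$ are independent, with means at most $\epsilon^2$ in absolute value. Their joint law has divergence at most $r\epsilon^4$ from the uniform law, so Pinsker's inequality gives the first bound.

In the enrichment, give the later sensor of each pair a mean of $\epsilon$ times the reading of the earlier one. The products are then independent with mean $\epsilon$. By Hoeffding's inequality their sum is positive with probability at least $1-e^{-r\epsilon^2/2}$. ∎

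For $\kappa=20$ and large $r$, the true value tends to $1/2$, while every ordering gives a bound above $0.99$.

### 3.2 Problem Definition

We allow any polynomial-time computable loss $f$ from instantiations of $\boldsymbol V$ to $[0,1]$, and put
$$F(\theta)=\mathbb E_{p_\theta}[f],\qquad F^*=\max_{\theta\in\mathcal C}F(\theta).$$
When $f$ is the indicator of an event, $F^*=\mathrm{MAR}_{\max}$. The loss may call a decision function as a black box. Throughout, $\theta^*$ denotes a fixed maximiser.

**Definition 3.** A *$\delta$-tight bound* is a number $\ell$ and a parameter vector $\hat\theta\in\mathcal C$ such that
$$\ell\le F(\hat\theta)\le F^*\le\ell+\delta.$$

Thus $\ell+\delta$ is a robustness guarantee, and $\hat\theta$ shows that it cannot be improved by more than $\delta$.

## 4 Credal Robustness via Path Gradients

In this section we first show that $O(1+\kappa/\delta^2)$ samples from $\theta^*$ would suffice to construct near-optimal parameters. This is in general far fewer than are needed to learn $\theta^*$. We then show that samples from $q$ can replace them, at the cost of restarting $2^{O(\kappa^2/\delta^2)}$ times.

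### 4.1 Path Gradients

A *table* $x\in\prod_j\Omega_j$ selects one value for every row, as in the response-function representation of Balke and Pearl [1994]. Reading the table in topological order determines an instantiation $\boldsymbol v(x)$. We write $X\sim\theta$ for a table with independent entries $X_j\sim\theta_j$. Then $\boldsymbol v(X)$ has law $p_\theta$. With $\phi(x)=f(\boldsymbol v(x))$, this gives
$$F(\theta)=\mathbb E_{X\sim\theta}\,\phi(X)=\sum_x\phi(x)\prod_j\theta_{j,x_j}.\tag{1}$$

Let $\nabla F$ be the gradient of the polynomial (1). For $\theta\in\Delta$, its $(j,a)$ coordinate is the value of $F$ after row $j$ is replaced by the point mass on $a$. Hence $\nabla F(\theta)\in[0,1]^d$. Both $F$ and $\nabla F$ are affine in each row separately.

**Definition 4.** Let $\mathbf 1_x\in\Delta$ put all the mass of each row $j$ on $x_j$. The *path gradient* from $y\in\Delta$ towards the table $x$ is
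$$g(y,x)=\int_0^1\nabla F\big((1-s)y+s\mathbf 1_x\big)\,ds\ \in[0,1]^d .$$

We measure vectors $h\in\mathbb R^d$ in the seminorm given by
$$\|h\|_y^2=\sum_j\operatorname{Var}_{a\sim y_j}(h_{j,a}).$$

**Lemma 1.** *For all $y,\theta\in\Delta$:*

*(a) $\mathbb E_{X\sim\theta}\,\langle g(y,X),\theta-y\rangle=F(\theta)-F(y)$;*

*(b) $\|g(y,x)\|_y\le1$ for every table $x$;*

*(c) if $y,\theta\in\mathcal C$, then $\mathbb E_{X\sim\theta}\|g(y,X)\|_y^2\le4F^*$.*

*Proof.* The rows of $\mathbf 1_X$ are independent with means $\theta_j$, and $\nabla F$ is affine in each row. Therefore
$$\mathbb E_{X\sim\theta}\,g(y,X)=\int_0^1\nabla F\big((1-s)y+s\theta\big)\,ds,\tag{2}$$
and (a) follows from the fundamental theorem of calculus.

Next let $z\in\Delta$ and $Z\sim z$. The variables $H_j=\mathbb E[\phi(Z)\mid Z_j]-F(z)$ are independent and centred, and $\operatorname{Cov}(\phi(Z),H_j)=\mathbb EH_j^2$. Hence
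$$0\le\operatorname{Var}\Big(\phi(Z)-\sum_jH_j\Big)=\operatorname{Var}_z(\phi)-\|\nabla F(z)\|_z^2 .$$

Now put $z_s=(1-s)y+s\mathbf 1_x$. We have $z_s\ge(1-s)y$ coordinatewise, and a variance is the least mean squared deviation from a constant. So $\|h\|_y^2\le\|h\|_{z_s}^2/(1-s)$ for every $h$ and $s<1$. We apply the triangle inequality, and then Cauchy–Schwarz with the weight $(1-s)^{-1/2}$, whose integral is 2:
$$\|g(y,x)\|_y^2\le\left(\int_0^1\sqrt{\frac{\operatorname{Var}_{z_s}(\phi)}{1-s}}\,ds\right)^2\le2\int_0^1\frac{\operatorname{Var}_{z_s}(\phi)}{\sqrt{1-s}}\,ds .$$

Since $\operatorname{Var}_{z_s}(\phi)\le1/4$, we obtain (b). For (c), use $\operatorname{Var}_{z_s}(\phi)\le F(z_s)$. When $x\sim\theta$, the mean of $F(z_s)$ is $F((1-s)y+s\theta)$, which is at most $F^*$ because $\mathcal C$ is convex. ∎

Part (a) is the property that a gradient would provide if $F$ were concave. Taking $\theta=\theta^*$, the expected progress towards $\theta^*$ equals the whole remaining gap, even when $y$ is a local optimum.

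Path gradients can be estimated by simulation. Choose $k$ uniformly from $\{0,\dots,m\}$, copy a uniformly random set of $k$ rows from $x$, and sample the other rows from $y$. Then overwrite entry $j$ by $a$ and evaluate $\phi$. The result has mean $g(y,x)_{j,a}$, because
$$\int_0^1s^k(1-s)^{m-k}\,ds=\frac1{(m+1)\binom mk}.$$
Averaging $N$ such trials per coordinate gives expected $\ell_\infty$ error at most $d/\sqrt N$.

Finally, coupling tables row by row shows that
$$|F(y)-F(y')|\le\tfrac12\|y-y'\|_1,\qquad\|g(y,x)-g(y',x)\|_\infty\le\tfrac12\|y-y'\|_1.\tag{3}$$

### 4.2 Projecting onto the Credal Set

We accumulate path gradients in a vector $G\in\mathbb R^d$, and convert it to feasible parameters by solving a convex problem. Define
$$J_G(\theta)=\langle G,\theta\rangle-\mathrm{KL}(\theta\|q),\qquad y(G)=\arg\max_{\theta\in\mathcal C}J_G(\theta).$$
Progress is measured by the potential $\Psi(G)=J_G(y(G))-J_G(\theta^*)$. The following facts are standard for entropic methods (see the Appendix for a proof).

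**Lemma 2.** *Let $y=y(G)$, $h\in[0,1]^d$ and $0<\eta\le1$. Then:*

*(a) $\Psi(0)\le\kappa$ and $\Psi(G)\ge0$;*

*(b) $\Psi(G+\eta h)\le\Psi(G)-\eta\langle h,\theta^*-y\rangle+\eta^2\|h\|_y^2$;*

*(c) $|\langle h,\theta^*-y\rangle|\le\Psi(G)+\|h\|_y^2$;*

*(d) for rational $G$, a rational $\hat y\in\mathcal C$ with $\|\hat y-y\|_1\le\xi$ can be found in time polynomial in the encoding lengths and $\log(1/\xi)$.*

### 4.3 Solving $\mathrm{MAR}_{\max}$

Algorithm 1 takes a number $U$ with $\max(F^*,\delta)\le U\le1$. The choice $U=1$ is always valid. A better preliminary bound, such as one from CUB, reduces the running time.

> **Algorithm 1: Tight bounds for $\mathrm{MAR}_{\max}$**
>
> **Input:** CrBN of radius at most $\kappa$ around $q$; loss $f$; $\delta,\beta\in(0,1)$; bound $U$.
>
> 1. Set $\rho=\delta/15$, $\eta=\rho/(3U)$, $T=\lfloor\kappa/(\eta\rho)\rfloor+1$ and $R=\lceil4e^{2T\kappa}\log(2/\beta)\rceil$.
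> 2. Perform $R$ independent runs. Each starts from $G_1=0$ and, for $t=1,\dots,T$:
>    - records a candidate $\hat y_t\in\mathcal C$ with $\|\hat y_t-y(G_t)\|_1\le\rho/m$;
>    - draws a table $X_t\sim q$;
>    - estimates $g(\hat y_t,X_t)$ by $h_t\in[0,1]^d$, with expected $\ell_\infty$ error at most $\rho/(2m)$;
>    - sets $G_{t+1}=G_t+\eta h_t$.
> 3. Estimate $F$ at every candidate by sampling, so that all errors are at most $\rho$ with probability at least $1-\beta/2$.
>
> **Return** the candidate $\hat\theta$ with the largest estimate, and $\ell$ equal to that estimate minus $\rho$.

**Theorem 1.** *For every CrBN of information radius at most $\kappa$, Algorithm 1 returns a $\delta$-tight bound with probability at least $1-\beta$. Its running time is*
$$2^{O(U\kappa^2/\delta^2)}\cdot\operatorname{poly}\big(\text{input size},\,1/\delta,\,\log(1/\beta)\big).$$

*Proof.* Let $\mathbb P$ be the law of one run. Let $\mathbb P^*$ be the law of an ideal run, which is identical except that the tables $X_t$ are drawn from $\theta^*$. Write $y_t=y(G_t)$ and $w_t=\theta^*-y_t$.

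*The ideal run succeeds.* Let $b_t=h_t-g(y_t,X_t)$. Then $\|b_t\|_\infty\le1$, and (3) gives $\mathbb E^*\|b_t\|_\infty\le\rho/m$. We also have
$$|\langle b_t,w_t\rangle|\le2m\|b_t\|_\infty,\qquad\|b_t\|_{y_t}^2\le m\|b_t\|_\infty .$$
Since $X_t$ is independent of $y_t$, Lemma 1(a) and (c) yield
$$\mathbb E^*\langle h_t,w_t\rangle\ge\mathbb E^*[F^*-F(y_t)]-2\rho,\qquad\mathbb E^*\|h_t\|_{y_t}^2\le8U+2\rho\le9U.$$
Summing Lemma 2(b) over $t$ and using Lemma 2(a),
$$\frac1T\sum_{t=1}^T\mathbb E^*[F^*-F(y_t)]\le\frac{\kappa}{\eta T}+2\rho+9U\eta\le6\rho .$$
Each gap $F^*-F(y_t)$ is nonnegative. Let $A$ be the event that some gap is at most $12\rho$. Markov's inequality gives $\mathbb P^*(A)\ge1/2$.

*The actual run succeeds often enough.* A run is a function of its $T$ tables and of auxiliary random bits, which are independent of the tables and have the same law in both experiments. Thus
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)=T\cdot\mathrm{KL}(\theta^*\|q)\le T\kappa .$$
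Applying the data processing inequality to the indicator of $A$,
$$T\kappa\ge\mathbb P^*(A)\log\frac1{\mathbb P(A)}-\log2 .$$
Hence $\mathbb P(A)\ge e^{-2T\kappa}/4$.

*The output is tight.* With probability at least $1-\beta/2$, the event $A$ occurs in one of the $R$ runs. By (3), some candidate then has value at least $F^*-13\rho$. If the estimates in step 3 are also accurate, then $F^*-15\rho\le\ell\le F(\hat\theta)$, as required.

For the running time, $T\kappa\le675\,U\kappa^2/\delta^2+\kappa$. Also $\kappa\le1+U\kappa^2/\delta^2$, because $U\ge\delta$. Each candidate is produced in polynomial time, and step 3 uses $O(\rho^{-2}\log(2RT/\beta))$ samples for each. ∎

In the sensor example with $\kappa$ fixed, we obtain any fixed accuracy in time polynomial in $r$. This remains true if the majority rule is replaced by an arbitrary polynomial-time classifier.

Conditional queries reduce to the same problem.

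**Corollary 1.** *Suppose that evidence $o$ satisfies $p_\theta(o)\ge\pi>0$ for all $\theta\in\mathcal C$. Then $M=\max_{\theta\in\mathcal C}p_\theta(e\mid o)$ can be approximated within $\delta$, with high probability, in time $2^{O(\kappa^2/(\pi\delta)^2)}\operatorname{poly}(\text{input size},1/(\pi\delta))$.*

*Proof.* For each multiple $\mu\in[0,1]$ of $\delta/2$, apply Theorem 1 with accuracy $\pi\delta/4$ to $f=\mathbb 1[e\wedge o]+\mu\,\mathbb 1[\neg o]$. For this loss,
$$F(\theta)=\mu+p_\theta(o)\big(p_\theta(e\mid o)-\mu\big).$$
The output therefore satisfies $\ell>\mu$ when $\mu\le M-\delta/2$, and $\ell\le\mu$ when $\mu\ge M$. Return the largest $\mu$ with $\ell>\mu$, or 0 if there is none. ∎

### 4.4 Deterministic Guarantees from Circuits

An arithmetic circuit compiled from the network evaluates $p_\theta(e)$ exactly, for any rational $\theta\in\Delta$, in polynomial time [Darwiche, 2003]. This is enough to remove the failure probability. The circuit need not respect a topological ordering.

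The idea is to replace the random table by a short list of tables, one of which must make progress. Say that a function of a table has *degree at most $k$* if it is a linear combination of indicators of assignments to at most $k$ rows. We need two lemmas, both proved in the Appendix.

**Lemma 3.** *Let $\mathrm{KL}(\theta\|q)\le\kappa$, $\zeta\in(0,1)$ and $k=\lceil2\kappa+2\log(2/\zeta)\rceil$. Let $L(x)=\prod_j\theta_{j,x_j}/q_{j,x_j}$. There is a function $\tilde L\ge0$ of degree at most $2k$ with $\mathbb E_q\tilde L=1$ and $\mathbb E_q|\tilde L-L|\le\zeta$.*

**Lemma 4.** *Given the circuit, a rational $y\in\Delta$ and $k\ge1$, we can compute a distribution $\nu$ on at most $(d+1)^{2k+1}$ tables such that*
$$\mathbb E_\nu[\chi]=\mathbb E_q[\chi],\qquad\mathbb E_\nu[\chi(X)g(y,X)]=\mathbb E_q[\chi(X)g(y,X)]$$
*for every $\chi$ of degree at most $2k$. The computation is deterministic and takes time $(d+1)^{O(k)}$ times a polynomial.*

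**Theorem 2.** *Given a CrBN of information radius at most $\kappa$ and a compiled circuit for it, a $\delta$-tight bound on $\mathrm{MAR}_{\max}$ can be computed deterministically in time*
$$(d+1)^{O((1+\kappa/\delta^2)(\kappa+\log(2/\delta)))}\cdot\operatorname{poly}(\text{input size},\text{circuit size}).$$

*Proof.* Set $\rho=\delta/8$, $\zeta=\rho/(\kappa+1)$ and $T=\lfloor\kappa/\rho^2\rfloor+1$, and take $k$ from Lemma 3. We explore a tree of depth $T$ whose nodes are vectors $G$, with root 0.

At node $G$, record a candidate $\hat y\in\mathcal C$ with $\|\hat y-y(G)\|_1\le\rho/m$, and compute $\nu$ for $\hat y$ by Lemma 4. For each table $x$ in the support of $\nu$, create a child $G+\rho h$. Here $h\in[0,1]^d$ is $g(\hat y,x)$ rounded down to multiples of $\rho/(2m)$. Return the best candidate and its exact value. The running time follows from the depth and branching factor.

Consider a node with $\Psi(G)\le\kappa$. Put $y=y(G)$, $w=\theta^*-y$ and $\Gamma=F^*-F(y)$. By Lemmas 1(b) and 2(c), $|\langle g(y,x),w\rangle|\le\kappa+1$ for every $x$. Take $\tilde L$ from Lemma 3 for $\theta^*$. Then Lemma 1(a) gives
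$$\mathbb E_q\big[\tilde L(X)\langle g(y,X),w\rangle\big]\ge\Gamma-\rho .$$
By (3), replacing $g(y,X)$ with $g(\hat y,X)$ loses at most $\rho$. By Lemma 4, we may then replace $q$ with $\nu$ without changing the expectation.

Since $\tilde L\nu$ is a probability distribution, some $x$ in the support of $\nu$ has $\langle g(\hat y,x),w\rangle\ge\Gamma-2\rho$. Its rounded vector satisfies $\langle h,w\rangle\ge\Gamma-3\rho$. Also $\|h-g(y,x)\|_\infty\le\rho/m$, so $\|h\|_y^2\le2+2\rho\le3$. By Lemma 2(b),
$$\Psi(G+\rho h)\le\Psi(G)-\rho(\Gamma-6\rho).$$

Thus, whenever $\Gamma>7\rho$, some child has potential lower by more than $\rho^2$. Starting from $\Psi(0)\le\kappa$, this cannot happen $T$ times in succession. Some node therefore has $\Gamma\le7\rho$, and its candidate has value at least $F^*-8\rho=F^*-\delta$. ∎

## 5 Tightness of the Running Time

The exponent in Theorem 1 is the product of about $\kappa/\delta^2$ steps and a cost of $\kappa$ for each. We now show that this product cannot be improved.

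The randomised Gap Exponential Time Hypothesis (Gap-ETH) [Dinur, 2016; Manurangsi and Raghavendra, 2017] concerns 3-CNF formulas with $r$ variables and $O(r)$ clauses. It states that randomised time $2^{\Omega(r)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. The standard linear-size gap reductions to bounded-degree Max-Cut [Papadimitriou and Yannakakis, 1991; Alimonti and Kann, 2000] give the consequence we use:

> (∗) There are constants $D,\gamma,c_0>0$ such that no randomised algorithm running in time $O(2^{c_0r})$ estimates, within $\gamma r$, the maximum cut of $r$-vertex graphs of degree at most $D$.

**Theorem 3.** *Under randomised Gap-ETH, there is $c>0$ such that no randomised algorithm approximates $\mathrm{MAR}_{\max}$ within $\delta$ in time $2^{c\kappa^2/\delta^2}\operatorname{poly}(\text{input size},1/\delta)$. This holds for binary networks of in-degree at most two in which only roots are imprecise. It holds when $\kappa$ is fixed to 1, and also when $\delta$ is fixed to a suitable constant.*

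The reduction (see the Appendix) encodes each vertex by a sign with bias about $\sqrt{\kappa/r}$. A better cut shifts the expected number of cut edges by order $\kappa$, against fluctuations of order $\sqrt r$. Accuracy $\delta\approx\kappa/\sqrt r$ therefore solves Max-Cut instances with $r\approx\kappa^2/\delta^2$ vertices.

Together, the two bounds determine how narrow confidence intervals must be.

**Corollary 2.** *Consider binary CrBNs with $m'$ imprecise rows, each an interval of half-width at most $\epsilon$ around a value in $[1/4,3/4]$.*

*(a) If $\epsilon=O\big((m')^{-1/2}\log^{1/4}m'\big)$, then for every fixed $\delta$ a $\delta$-tight bound can be computed in randomised polynomial time.*

*(b) Let $\epsilon=(m')^{-a}$ for a rational $a\in[1/4,1/2)$, and fix a small enough $\delta$. Up to polynomial factors, time $2^{O((m')^{2-4a})}$ suffices, and under randomised Gap-ETH time $2^{o((m')^{2-4a})}$ does not.*

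The upper bounds follow from $\kappa=O(m'\epsilon^2)$, and the lower bound is proved in the Appendix.

For example, suppose such a network is learnt from $N$ samples, with every imprecise row observed at least $\alpha N$ times. Simultaneous Hoeffding intervals have $\epsilon^2=O(\log m'/(\alpha N))$. Tight verification therefore takes polynomial time once $N\ge m'\sqrt{\log m'}/\alpha$, whatever the graph and decision function.

Finally, Definition 2 counts every row in full, even if its parent instantiation is rare. It cannot be replaced by the divergence between joint distributions.

**Proposition 2.** *For some constant $\delta$, approximating $\mathrm{MAR}_{\max}$ within $\delta$ is NP-hard even when $p_\theta\le\frac94p_q$ pointwise for all $\theta\in\mathcal C$.*

*Proof.* Given a graph $H$ with edge set $E$, let precise nodes select a uniform edge and a uniform endpoint of it. Add a sign $A$ whose only parent is the edge, and a sign $B$ whose only parent is the vertex. Their conditional means $a_{ij}$ and $b_i$ range over $[-\frac12,\frac12]$, with nominal value 0. This gives the stated density bound.

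The event is that $AB=1$ if the first endpoint was selected, and $AB=-1$ otherwise. Its probability is
$$\frac12+\frac1{4|E|}\sum_{ij\in E}a_{ij}(b_i-b_j).$$
The maximum is $\frac12+\operatorname{maxcut}(H)/(8|E|)$. Approximating $\operatorname{maxcut}(H)/|E|$ within a small constant is NP-hard [Håstad, 2001]. ∎

## 6 Conclusions

We have shown that worst-case inference in a credal network can be made efficient by limiting its total imprecision, with no restriction on its structure. Under Gap-ETH, the cost of accuracy $\delta$ at information radius $\kappa$ is $2^{\Theta(\kappa^2/\delta^2)}$, up to polynomial factors. The algorithm needs only simulation and convex optimisation, and a compiled circuit allows its guarantee to be made deterministic.

These results are theoretical. The constant in our exponent is large, and we have not evaluated the method experimentally. It remains open whether the deterministic algorithm can match the randomised running time, and whether the dependence on the probability of the evidence in Corollary 1 can be reduced.

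## A Proofs

### A.1 Proof of Lemma 2

We first establish two inequalities. For $\theta\in\mathcal C$ and $s\in(0,1)$, put $\theta_s=(1-s)y+s\theta$. Expanding the definitions gives
$$J_G(\theta_s)-(1-s)J_G(y)-sJ_G(\theta)=(1-s)\mathrm{KL}(y\|\theta_s)+s\,\mathrm{KL}(\theta\|\theta_s).$$
Since $J_G(\theta_s)\le J_G(y)$, we get $J_G(y)-J_G(\theta)\ge\mathrm{KL}(\theta\|\theta_s)$. Letting $s\to0$,
$$J_G(y)-J_G(\theta)\ge\mathrm{KL}(\theta\|y).\tag{4}$$

For $|\eta|\le1$, set $u_{j,a}=\eta(h_{j,a}-\langle h_j,y_j\rangle)\in[-1,1]$. The Gibbs variational inequality states that
$$\langle u_j,\theta_j\rangle\le\mathrm{KL}(\theta_j\|y_j)+\log\mathbb E_{a\sim y_j}e^{u_{j,a}}.$$
Using $e^u\le1+u+u^2$ on $[-1,1]$ and summing over rows,
$$\eta\langle h,\theta-y\rangle\le\mathrm{KL}(\theta\|y)+\eta^2\|h\|_y^2.\tag{5}$$

Part (a) holds because $J_0\le0$, $J_0(\theta^*)\ge-\kappa$, and $y$ maximises $J_G$.

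For (b), combining (4) and (5) shows that every $\theta\in\mathcal C$ satisfies
$$J_{G+\eta h}(\theta)\le J_G(y)+\eta\langle h,y\rangle+\eta^2\|h\|_y^2 .$$
Maximise over $\theta$ and subtract $J_{G+\eta h}(\theta^*)$.

For (c), use (4) and (5) with $\theta=\theta^*$ and $\eta=\pm1$.

For (d), the ellipsoid method in the affine hull of $\mathcal C$ maximises the concave function $J_G$ to additive error $\xi^2/(2m)$ in polynomial time [Grötschel et al., 1988]. By (4), the resulting point $\hat y\in\mathcal C$ has $\mathrm{KL}(\hat y\|y)\le\xi^2/(2m)$. Pinsker's inequality in each row, followed by Cauchy–Schwarz, gives $\|\hat y-y\|_1\le\xi$. ∎

### A.2 Proof of Lemma 3

We truncate $\sqrt L$ and square the result, which preserves nonnegativity. Norms and inner products are those of $L^2(q)$.

Write $\sqrt{\theta_{j,a}/q_{j,a}}=b_j+u_j(a)$, where $b_j=\sum_a\sqrt{\theta_{j,a}q_{j,a}}$. Then $u_j$ has mean zero under $q_j$, and
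$$\|u_j\|^2=1-b_j^2\le-2\log b_j\le\mathrm{KL}(\theta_j\|q_j),$$
where the last step is Jensen's inequality.

The expansion
$$\sqrt{L(x)}=\sum_{I\subseteq\{1,\dots,m\}}\ \prod_{j\in I}u_j(x_j)\prod_{j\notin I}b_j$$
has orthogonal terms. Let $\mathcal I$ be a random set containing each $j$ independently with probability $1-b_j^2$. The squared norm of term $I$ is $\Pr(\mathcal I=I)$, and $\mathbb E|\mathcal I|\le\kappa$.

Let $\psi$ be the sum of the terms with $|I|\le k$. Then
$$1-\|\psi\|^2=\Pr(|\mathcal I|>k)\le e^{-k}\,\mathbb Ee^{|\mathcal I|}\le e^{(e-1)\kappa-k}\le\zeta^2/4 .$$

Put $\bar\psi=\psi/\|\psi\|$ and $\tilde L=\bar\psi^2$. This function is nonnegative, has mean 1, and has degree at most $2k$. The vectors $\sqrt L$ and $\bar\psi$ have norm 1 and inner product $\|\psi\|$. Hence
$$\mathbb E_q|L-\tilde L|\le\|\sqrt L-\bar\psi\|\,\|\sqrt L+\bar\psi\|=2\sqrt{1-\|\psi\|^2}\le\zeta.\qquad∎$$

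### A.3 Proof of Lemma 4

We follow the method of Koller and Megiddo [1994]. Let $\Lambda(x)$ be the vector listing $\chi(x)$ and $\chi(x)g(y,x)$ for all indicators $\chi$ of assignments to at most $2k$ rows, including the empty assignment. Its dimension is at most $M=(d+1)^{2k+1}$. We need $\mathbb E_\nu\Lambda=\mathbb E_q\Lambda$.

For an assignment to the first $t$ rows, let $\Lambda_t$ be the conditional expectation of $\Lambda$ under $q$ given that prefix. Each coordinate of $\Lambda_t$ can be computed exactly, as follows. The conditional probability that $\chi=1$ is either zero or a product of entries of $q$. If it is positive, conditioning further on $\chi=1$ gives a product distribution $\theta'\in\Delta$. By (2), $\mathbb E_{X\sim\theta'}g(y,X)$ is the integral of a polynomial in $s$ of degree at most $m$. The circuit evaluates this polynomial at any rational $s\in[0,1]$, so interpolation gives the integral.

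We now construct distributions $\nu_t$, each supported on at most $M$ prefixes of length $t$, such that $\mathbb E_{\nu_t}\Lambda_t=\mathbb E_q\Lambda$. For $t=0$, take the empty prefix.

Given $\nu_t$, extend each prefix in its support by every value of row $t+1$. Consider the linear system asking for nonnegative weights on these extensions whose weighted sum of $\Lambda_{t+1}$ is $\mathbb E_q\Lambda$. It is feasible, since $\nu_t\otimes q_{t+1}$ is a solution. A basic feasible solution has at most $M$ nonzero weights. They sum to 1, by the equation for the empty assignment, and we take them as $\nu_{t+1}$.

Each system has at most $Md$ variables. Its coefficients have polynomial encoding length and do not involve the earlier weights. Thus $\nu=\nu_m$ is computed in the stated time. ∎

### A.4 Proof of Theorem 3

Let $H$ be a graph on $\{1,\dots,r\}$ with edge set $E$ and degree at most $D$, as in (∗). Choose a rational $\epsilon$ such that $\lambda=r\epsilon^2$ lies in $[1/4,\sqrt r]$.

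**The network.** Introduce roots $X_1,\dots,X_r\in\{-1,1\}$ with means $\mu_i\in[-\epsilon,\epsilon]$. These are the only imprecise nodes, so the information radius around $\mu=0$ is at most $\lambda$. Define
$$B_i=-\sum_{j<i,\ ij\in E}X_j,\qquad S_t=\sum_{i\le t}X_iB_i .$$
The mean $\mathbb ES_r=-\sum_{ij\in E}\mu_i\mu_j$ is multilinear in $\mu$, and so is maximised at a corner:
$$\max_\mu\mathbb ES_r=\epsilon^2\big(2\operatorname{maxcut}(H)-|E|\big).\tag{6}$$

For an integer constant $K$ chosen below, let $\tau$ be the first $t$ with $|S_t|\ge K\lceil\sqrt r\rceil$, or $r$ if there is none. Let $W$ be the least power of two with $W\ge K\lceil\sqrt r\rceil+D$, so that $|S_\tau|\le W$.

Use fair binary roots to draw a uniform integer from $\{0,\dots,2W-1\}$, and let $e$ be the event that it is less than $W+S_\tau$. A polynomial-size Boolean circuit of fan-in two decides $e$, and we add its gates as deterministic nodes. Then
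$$p_\theta(e)=\frac12+\frac{\mathbb ES_\tau}{2W}.\tag{7}$$

**A maximal inequality.** Suppose that $|Z_i|\le b$, and that $Z_i$ depends only on the signs in the closed neighbourhood of vertex $i$. Colour the vertices with $D^2+1$ colours so that vertices of the same colour have disjoint closed neighbourhoods. Within each colour class the $Z_i$ are independent. Applying Doob's $L^2$ inequality to each class and adding gives
$$\Big\|\max_t\Big|\sum_{i\le t}(Z_i-\mathbb EZ_i)\Big|\Big\|_2\le Cb\sqrt r,\qquad C=2(D^2+1).\tag{8}$$

**Stopping changes the mean only slightly.** Fix any $\mu$. We have $|\mathbb ES_t|\le D\lambda\le D\sqrt r$ for all $t$. Hence (8) with $Z_i=X_iB_i$, together with Markov's inequality, gives
$$\Pr(\tau<r)^{1/2}\le(C+1)D/K .$$

The sign $X_i$ is independent of the pair $(B_i,\mathbb 1[\tau<i])$, so
$$\mathbb E[S_r-S_\tau]=\mathbb E\Big[\mathbb 1[\tau<r]\sum_{i>\tau}\mu_iB_i\Big].$$
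Applying (8) with $Z_i=\mu_iB_i$, and using $\lambda\ge1/4$,
$$\Big\|\max_t\Big|\sum_{i>t}\mu_iB_i\Big|\Big\|_2\le D\lambda+2CD\sqrt\lambda\le(4C+1)D\lambda .$$
By Cauchy–Schwarz,
$$|\mathbb ES_r-\mathbb ES_\tau|\le(C+1)(4C+1)D^2\lambda/K\le\gamma\lambda,\tag{9}$$
for a sufficiently large $K$ depending only on $D$ and $\gamma$.

**Recovering the cut.** Suppose we can estimate $\mathrm{MAR}_{\max}$ within
$$\frac{\gamma\lambda}{2W}=\Theta(\lambda/\sqrt r).$$
By (6), (7) and (9), this determines $\epsilon^2(2\operatorname{maxcut}(H)-|E|)$ within $2\gamma\lambda=2\gamma r\epsilon^2$. It therefore determines $\operatorname{maxcut}(H)$ within $\gamma r$.

Taking $\lambda\in[1/4,1]$ gives instances with $\kappa=1$ and $\delta=\Theta(r^{-1/2})$. Taking $\lambda\in[\sqrt r/4,\sqrt r]$ gives instances with $\kappa=\lambda$ and constant $\delta$. In both cases $\kappa^2/\delta^2=\Theta(r)$. For small enough $c$, an algorithm with the stated running time would contradict (∗). ∎

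### A.5 Proof of the Lower Bound in Corollary 2

In the construction above, replace each $X_i$ by the majority of $b$ new roots with means in $[-\epsilon_0,\epsilon_0]$. Choose $b$ odd, with $m'=rb=\Theta(r^{1/(2-4a)})$, and choose a rational $\epsilon_0=\Theta((m')^{-a})$. The majorities are computed by polynomial-size circuits.

The $X_i$ remain independent. By symmetry, monotonicity and continuity, the mean of each ranges over exactly an interval $[-\epsilon_1,\epsilon_1]$, whose endpoint is computable in polynomial time. When all $b$ roots have mean $u$, the derivative of the mean of their majority is
$$b\binom{b-1}{(b-1)/2}\left(\frac{1-u^2}4\right)^{(b-1)/2}.$$
This is $\Theta(\sqrt b)$ for $u^2b\le1/2$. Since $\epsilon_0^2b=\Theta(r^{-1/2})$, we get $\epsilon_1=\Theta(\epsilon_0\sqrt b)$. Hence
$$\lambda=r\epsilon_1^2=\Theta\big((m')^{1-2a}\big)=\Theta(\sqrt r).$$

Take the constant in $\epsilon_0$ small enough that $\epsilon_0\le(m')^{-a}$ and $\lambda\le\sqrt r$. For large $r$, Section A.4 then applies with $\epsilon_1$ in place of $\epsilon$ and with constant $\delta$. The network has size polynomial in $r$, and $r=\Theta((m')^{2-4a})$, so the claim follows from (∗). ∎
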